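# Following a Time-Varying Popularity Profile: A Square-Root Threshold for the Cost of Cache Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random caching at small-cell base stations (sBSs) is considered when the popularity profile changes arbitrarily over time. An online update rule sees the current profile and must keep the offloading loss within $\theta$ of the optimum in every slot. It is compared with a schedule that knows the future and stays within $\epsilon$, where $2\epsilon\le\theta\le1/100$. A user is assumed to have $\lambda\ge1$ sBSs in range on average, each caching $M\ge\log_2(4/\epsilon)$ files. For libraries of at least $2\lambda M/\epsilon$ files, the optimal competitive ratio for the fetching cost is shown to be $\Theta(\log(2+\sqrt\epsilon/\theta))$, with absolute constants. For the number of updates, the optimal deterministic ratio is $\lambda M+\sqrt\epsilon/\theta$ up to factors polylogarithmic in $1/\epsilon$. One threshold-triggered algorithm attains both upper bounds, for every library size. Rules that install the currently optimal policy at each update have no finite ratio, whatever their trigger.

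## I. Introduction

Storing popular files at sBSs relieves the backhaul of a wireless network. When popularity changes, however, the caches must be refreshed over that same backhaul. A caching scheme should therefore be judged both by the requests it misses and by the cost of keeping it current.

Random caching with an unknown, fixed popularity profile is analyzed in [2]. Bharath, Nagananda, Gündüz and Poor [1] extend the analysis to time-varying profiles and bound the excess offloading loss of an outdated policy. They propose to re-optimize the caches whenever a discrepancy crosses a threshold. Their simulations show a lower fetching cost than periodic updating, and they leave the analysis of the algorithm open. Estimation from non-stationary dependent data is studied further in [3]. In this paper, we ask how small the update cost can be made by *any* online rule, even when estimation is perfect.

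Regret bounds for caching are obtained in [4], and update costs are included in [5], [6]. They compare a cumulative loss with that of a static cache, and give no guarantee in individual slots. Our criterion is competitive analysis with resource augmentation, introduced for paging in [7]. Since the nearly optimal policies form a convex set, the problem is an instance of convex body chasing [8], for which [9] gives a ratio equal to the dimension, here the library size $N$.

The closest general results are [10] and [11]. In [10], packing and covering constraints are chased with ratio $O(\eta^{-1}\log(d/\eta))$, where $d$ is the sparsity of the covering constraints and packing constraints may be exceeded by a factor $1+\eta$. In [11], a ratio $O(\log N)$ is obtained for the sum of movement and separable convex costs. The number of updates needed to track a point in $\mathbb R^d$ is studied in [12]. To our knowledge, none of these yields the ratios found here, which do not depend on $N$.

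Under the assumptions in the abstract, our findings are as follows: (1) installing the currently optimal policy at each update is not competitive; (2) for $\theta=2\epsilon$, the optimal ratio for the fetching cost is of order $\log(1/\epsilon)$; (3) this ratio is bounded exactly when $\theta$ is at least of order $\sqrt\epsilon$, and we determine it throughout the transition; and (4) for $\theta=2\epsilon$, a deterministic rule can be forced to make order $\lambda M+\epsilon^{-1/2}$ updates per offline update, which is tight up to one logarithm.

Two of our tools are known. The logarithmic lower bound adapts the elimination adversary for uniform task systems [13], and projection with a shifted entropy follows [10], [14], [15]. The main new step in the upper bound converts spare tolerance into slack in the capacity constraint of a virtual cache. The curvature of the offloading loss then permits a much larger shift.

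Sections II and III give the model and the problem, and Section IV states the main results. Estimated profiles are treated in Section V and the algorithm in Section VI. Section VII concludes the paper.

## II. System Model

We use the model of [1], [2]. Users and sBSs form independent Poisson point processes, and $\lambda$ is the mean number of sBSs within range of a user. The library has $N$ files. Each sBS fills its $M$ cache positions by independent draws from a *policy* $\Pi=(\pi_1,\dots,\pi_N)$. Under a popularity profile $\mathcal P=(p_1,\dots,p_N)$, the offloading loss, in units of the backhaul time of one file, is [2, Theorem 1]

$$\mathcal T(\Pi,\mathcal P)=\sum_{i=1}^Np_i\,g(\pi_i),\qquad g(\pi)\triangleq\exp\{-\lambda[1-(1-\pi)^M]\}.$$

The *gap* of $\Pi$ is $\mathcal T(\Pi,\mathcal P)-\min_{\Pi'}\mathcal T(\Pi',\mathcal P)$. A policy is *$\epsilon$-good* if its gap is at most $\epsilon$. We write $L\triangleq\lambda M$. Unmarked norms are $\ell_1$ or $L^1$ norms, and $c,C$ denote positive absolute constants.

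### A. Update Costs

To pass from $\Pi$ to $\Pi'$, an sBS keeps a position holding file $i$ with probability $\min\{1,\pi_i'/\pi_i\}$, and otherwise redraws it in proportion to $(\Pi'-\Pi)_+$. This rewrites $\frac M2\|\Pi'-\Pi\|$ positions on average, the minimum over all couplings. Charging one fetch per rewritten position, we define the fetching cost and the number of updates as

$$F\triangleq\frac M2\sum_{t=1}^T\|\Pi^{(t)}-\Pi^{(t-1)}\|,\qquad U\triangleq\sum_{t=1}^T\mathbf 1\{\Pi^{(t)}\ne\Pi^{(t-1)}\}.$$

## III. Problem Statement

The initial policy $\Pi^{(0)}$ is given. In slot $t$, an *online rule* observes $\mathcal P^{(t)}$ and must choose a $\theta$-good policy $\Pi^{(t)}$. Let $F^*$ and $U^*$ be the minima of $F$ and $U$ over sequences that start at $\Pi^{(0)}$ and are $\epsilon$-good in every slot $t\ge1$. The following is assumed throughout.

**Assumption 1:** $\lambda\ge1$, $\ 0<2\epsilon\le\theta\le1/100$, and $M\ge\log_2(4/\epsilon)$.

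A rule is *$\rho$-competitive* for the fetching cost if $\mathbb E[F]-\rho F^*$ is bounded above over all finite profile sequences. Let $\rho_F$ be the infimum of such $\rho$ over randomized rules. Define $\rho_U$ in the same way for the number of updates, over deterministic rules.

Call a rule *re-optimizing* if each of its updates installs a minimizer of the current loss. This is the update step of [1], with the estimate replaced by the exact current profile.

**Theorem 1:** If $N\ge2L/\epsilon$, no re-optimizing rule has a finite competitive ratio for either cost.

*Proof:* Label the files so that $\pi^{(0)}_1\le1/N$, and alternate the profiles concentrated on files 1 and 2. Since $g(\pi)\ge1-L\pi$, the initial gap is at least $1-e^{-1}-\epsilon/2>\theta$. The optimum for either profile caches only the requested file, and has gap $1-e^{-\lambda}>\theta$ under the other. The rule therefore rewrites all $M$ positions in every slot after the first. The fixed policy $(\frac12,\frac12,0,\dots,0)$ always has gap at most $2^{-M}\le\epsilon$, by (6) in Appendix A. $\blacksquare$

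A better trigger is thus not enough, and the installed policy must change as well.

## IV. Main Results

Both ratios are governed by

$$\kappa\triangleq\sqrt\epsilon/\theta .$$

**Theorem 2:** Under Assumption 1, if $N\ge2L/\epsilon$, then

$$\rho_F\ge\max\Big\{\frac18,\ \frac38\Big\lfloor\log_2\frac{\kappa^2}{600}\Big\rfloor\Big\},\qquad \rho_U\ge\max\Big\{1,\ \Big\lfloor\frac\kappa{13}\Big\rfloor,\ \Big\lfloor\frac L{2\ln^2(6\theta/\epsilon)}\Big\rfloor\Big\}.$$

*Proof:* See Appendix B.

**Theorem 3:** Under Assumption 1, for every $N$ and every profile sequence, the deterministic algorithm of Section VI is $\theta$-good in every slot and satisfies

$$F\le C\ln(2+\kappa)\,F^*+M,\qquad U\le C\,(L+\kappa)\ln(2+\kappa)\,(U^*+1).$$

*Proof:* See Appendix C.

For $N\ge2L/\epsilon$, the two theorems give

$$c\,\ln\Big(2+\frac{\sqrt\epsilon}\theta\Big)\ \le\ \rho_F\ \le\ C\,\ln\Big(2+\frac{\sqrt\epsilon}\theta\Big).$$

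**Remarks:**

1. The order of $\rho_F$ does not depend on the cache size, the sBS density or the size of a large library. Randomizing the update rule gains at most a constant factor.

2. Let $\theta=\epsilon^\alpha$ with $\alpha\in(0,1)$ fixed and $\epsilon\to0$. Then $\rho_F$ grows as $\log(1/\epsilon)$ if $\alpha>1/2$, and is bounded if $\alpha\le1/2$.

3. For $\theta=2\epsilon$, the ratio $\rho_U$ lies between $c(L+\epsilon^{-1/2})$ and $C(L+\epsilon^{-1/2})\ln(1/\epsilon)$. We have not closed this logarithmic gap.

4. The three non-constant bounds in Theorem 2 persist when consecutive profiles are required to be arbitrarily close (see the end of Appendix B). They are not caused by abrupt changes.

## V. Estimated Popularity Profiles

The lower bounds hold although the profile is known. The upper bounds extend to unknown profiles when enough users are present. Suppose that, before deciding in slot $t$, the rule sees $n$ independent requests with law $\mathcal P^{(t)}$, for example one from each of $n$ users. Dependence across slots may be arbitrary.

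**Theorem 4:** Let Assumption 1 hold with $\theta\ge5\epsilon$. Let $\delta\in(0,1)$ and $n\ge8L\epsilon^{-2}(1+\ln(T/\delta))$. Run the algorithm on the empirical profiles $\hat{\mathcal P}^{(t)}$, with parameters $(2\epsilon,\theta-\epsilon)$. With probability at least $1-\delta$, the conclusions of Theorem 3 hold for the true profiles over $T$ slots.

*Proof:* We have $\mathbb E\|\hat{\mathcal P}^{(t)}-\mathcal P^{(t)}\|_2\le n^{-1/2}$, and one request changes this norm by at most $\sqrt2/n$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ the norm is at most $(1+\sqrt{\ln(T/\delta)})/\sqrt n$ in every slot.

Every policy satisfies $\sum_i(1-g(\pi_i))^2\le L$. By the Cauchy–Schwarz inequality, all losses are then estimated to within $\epsilon/2$, and all gaps to within $\epsilon$. Hence the algorithm is $\theta$-good for the true profiles, and the offline sequences are $2\epsilon$-good for the estimates. Theorem 3 applies, with $\kappa$ at most doubled. $\blacksquare$

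## VI. Cache Update Algorithm

We identify a policy with $x=L\Pi$, and set $f(s)\triangleq g(s/L)$ and $\phi\triangleq-f'$. Each file is divided into *layers* $(i,s)\in\Omega\triangleq\{1,\dots,N\}\times[0,L]$, with Lebesgue measure in $s$. The *value* of a layer in the current slot is $v(i,s)\triangleq p_i\phi(s)$. For $x\in[0,L]^N$, let $z_x(i,s)\triangleq\mathbf 1\{s<x_i\}$, so that

$$\mathcal T(x)\triangleq\sum_ip_if(x_i)=1-\int vz_x .$$

Let $x^*$ be an optimal policy, $z^*\triangleq z_{x^*}$, and $\nu\triangleq\max_ip_i\phi(x_i^*)$. We call $\nu$ the *level* of the slot. First-order optimality gives $v\ge\nu$ where $z^*=1$, and $v\le\nu$ elsewhere. In particular, $\nu L\le\int v\le1$.

The algorithm keeps a virtual state $y:\Omega\to[0,1]$. Define

$$m(y)\triangleq\int y,\qquad\bar y_i\triangleq\int_0^Ly(i,s)\,ds,\qquad D(y)\triangleq\int(v-\nu)(z^*-y)=\int|v-\nu|\,|y-z^*|.$$

For a policy $x$, the quantity $D(z_x)$ is its gap.

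Call the tolerance *tight* if $\theta<200\epsilon^{3/4}$, and *loose* otherwise. Set $h=1$ in the tight case and $h=60\max\{\epsilon/\theta,\sqrt\epsilon\}$ in the loose case. In the latter, $\theta\le1/100$ forces $h\le1/2$. Let $a\triangleq\epsilon/(4h^2)\le1/4$ and $q\triangleq\max\{h\nu,h^2/L\}$. A state is *admissible* in the current slot if

$$D(y)+h\nu\,(L-m(y))\le\tfrac32\epsilon\quad\text{and}\quad D(y)+q\,(m(y)-L)\le\tfrac32\epsilon.\tag{1}$$

The virtual cache may thus be underfull or overfull, at a price. Distances between states are measured by

$$B(y'\|y)\triangleq\int\big[\psi(y')-\psi(y)-\psi'(y)(y'-y)\big],$$

where $\psi(y)\triangleq(y+a)\ln(y+a)+(1-y+a)\ln(1-y+a)$.

A state is turned into a policy as follows. Let $\ell\triangleq\ln(1/\phi)$ and $\Lambda\triangleq\min\{L/2,\phi^{-1}(\epsilon^2)\}$. For $\tau\ge0$, put

$$S_\tau(s)\triangleq\begin{cases}e^{-\tau}s&\text{(tight case)},\\ \ell^{-1}\big((\ell(\min\{s,\Lambda\})-\tau)_+\big)&\text{(loose case)}.\end{cases}$$

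Take the least $\tau$ with $\sum_iS_\tau(\bar y_i)\le L$, allot $S_\tau(\bar y_i)$ to file $i$, and give any remainder to file 1. Call this policy $\mathcal N(y)$. The map $\mathcal N$ does not depend on the profile.

The update mechanism is:

1. Initialize $y_0=z_{L\Pi^{(0)}}$.
2. In slot $t$, let $y_t$ minimize $B(\cdot\|y_{t-1})$ over the admissible states.
3. If the gap of the installed policy exceeds $\theta$, install $\mathcal N(y_t)$. Otherwise leave the caches unchanged.

## VII. Concluding Remarks

Under Assumption 1 and for large libraries, the competitive ratio of the fetching cost has been determined up to absolute constants. It is bounded precisely when the online tolerance is at least of the order of the square root of the offline tolerance. The deterministic ratio for the number of updates has been determined only up to logarithmic factors. Removing those factors, and treating tolerances $\theta<2\epsilon$, remain open.

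## Appendix A: Properties of the Loss

With $\pi=s/L$, differentiation gives

$$\phi(s)=(1-\pi)^{M-1}f(s),\qquad k(s)\triangleq\ell'(s)=\frac{M-1}{L(1-\pi)}+(1-\pi)^{M-1}.$$

The function $\phi$ decreases strictly from 1 to 0. It is convex, being a product of nonnegative decreasing convex functions. Since $f''=k\phi\le2$ and $k\ge\phi$,

$$1-s\le f(s)\le1-s+s^2,\qquad(1/\phi)'\ge1.\tag{2}$$

By the last inequality, the layers of file $i$ with $v_1\le v\le v_2$ have measure at most $p_i(1/v_1-1/v_2)$. Hence, for $\nu>0$ and $h\le1/2$,

$$\operatorname{meas}\{|v-\nu|\le h\nu\}\le3h/\nu.\tag{3}$$

The formula for $k$ also shows that

$$k(s)\le3\quad\text{and}\quad k(s')\le2k(s)\qquad\text{for }0\le s\le s'\le L/2.\tag{4}$$

The tangent to $\phi$ at $s$ lies below $\phi$ and reaches zero no later than $L$. Integrating it shows that

$$v(i,s)>2\nu\ \Longrightarrow\ \int_s^L(v(i,s')-\nu)_+\,ds'\ \ge\ \frac{(v(i,s)-\nu)^2}{2k(s)v(i,s)}\ \ge\ \frac{v(i,s)}{8k(s)}.\tag{5}$$

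Finally, let $\bar f(s)\triangleq f(s)-f(L)$ and $\xi=(1-\pi)^M$. Then

$$\bar f(s)\le\xi\qquad\text{and}\qquad\bar f(s)\le2\sqrt{\phi(s)}.\tag{6}$$

The first bound follows from the convexity in $\xi$ of $\bar f=e^{-\lambda}(e^{\lambda\xi}-1)$. For the second, note that $\phi\ge\xi f$. If $\xi\ge1/2$, then $\bar f\le f\le2\phi$. Otherwise $\lambda\sqrt f\le\lambda e^{-\lambda/4}\le2$, so $\bar f\le\lambda\xi f\le2\sqrt{\xi f}$.

## Appendix B: Proof of Theorem 2

Let $w\ge2/N$, and let $A$ be a set of files with $K\le|A|\le1/w$. The profile $\mathcal P_A$ gives probability $w$ to each file of $A$ and spreads the rest evenly over $A^c$. Each file of $A^c$ then has probability at most $1/N\le w/2$.

By (2), every policy has loss at least $1-wL+\frac12wL\,\Pi(A^c)$. The uniform policy on any $K$ files of $A$ has loss at most $1-wL+wL^2/K$. Consequently,

$$\text{the uniform policy on any $K$ files of $A$ has gap at most }wL^2/K,\tag{7}$$

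$$\text{every $\theta$-good policy has }\ \Pi(A^c)\le\frac{2\theta}{wL}+\frac{2L}K.\tag{8}$$

Each construction below is repeated indefinitely, which eliminates the additive constant in the definition of competitiveness.

*1) The constant bounds.* Take $K=\lceil8L\rceil$ and $w=1/K$, and alternate between two disjoint sets of size $K$. By (8), $\Pi(A^c)\le0.43$ in each slot. The rule therefore updates, and pays at least $0.14M$, in every slot after the first. An offline sequence pays at most $M$ and one update per slot. Hence $\rho_F\ge1/8$ and $\rho_U\ge1$.

*2) The logarithmic bound.* Suppose $J\triangleq\lfloor\log_2(\kappa^2/600)\rfloor\ge1$. Take $w=24\theta/L$ and $K=\lceil24\theta L/\epsilon\rceil\le25\theta L/\epsilon$. Then $2^JKw\le1$, the gap in (7) is at most $\epsilon$, and the bound in (8) is at most $1/8$.

Fix a set $A_0$ of $2^JK$ files. A phase presents $\mathcal P_{A_0},\dots,\mathcal P_{A_J}$, where $A_j$ is a fresh, uniformly random half of $A_{j-1}$. The uniform policy on $A_J$ is $\epsilon$-good throughout the phase, so the offline cost is at most $M$ per phase.

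The policy chosen for $A_{j-1}$ puts expected mass at most $1/2$ on $A_j$, while the next policy puts at least $7/8$ there. The expected online cost is thus at least $3JM/8$ per phase. The sequence is independent of the rule's randomness, so averaging gives $\rho_F\ge3J/8$.

*3) The bound $\kappa/13$.* Suppose $n\triangleq\lfloor\kappa/13\rfloor\ge1$. Take $w=\sqrt\epsilon/(2L)$ and $K=n\lceil L/(2n\sqrt\epsilon)\rceil$. Since $\kappa\le1/(2\sqrt\epsilon)$, we have $K\le L/\sqrt\epsilon$, and so $2Kw\le1$. The gap in (7) is at most $\epsilon$, and the bound in (8) is at most $4/\kappa+4\sqrt\epsilon\le6/\kappa<1/(2n)$.

A phase starts with a fixed set $A$ made of $2n$ groups of $K/n$ files. In each of the next $n$ slots, delete from $A$ the group to which the installed policy gives most mass. That policy then has $\Pi(A^c)\ge1/(2n)$ and must be replaced. The uniform policy on the $K$ surviving files serves the whole phase. Hence $\rho_U\ge n$.

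*4) The bound involving $L$.* Let $\chi=\ln(6\theta/\epsilon)$, and suppose $n\triangleq\lfloor L/(2\chi^2)\rfloor\ge1$. In each slot, pick a file $i$ with $x_i\le L/N\le\epsilon/2$ under the installed policy. Present the mixture of the point mass at $i$, with weight $3\theta$, and the uniform profile.

By (2), the loss under the uniform profile varies by at most $L/N\le\epsilon/2$ across policies. The gap of any policy $x$ is therefore within $\epsilon/2$ of $3\theta\bar f(x_i)$. For the installed policy it is at least $3\theta(1-e^{-1}-\epsilon/2)-\epsilon/2>\theta$, which forces an update.

One offline policy can give $x_i\ge2\chi^2$ to all files picked in $n$ consecutive slots. It is $\epsilon$-good in those slots if $\bar f(2\chi^2)\le e^{-\chi}$. When $\lambda\ge2\chi$, this follows from $f(2\chi)\le\exp\{-\lambda(1-e^{-2\chi/\lambda})\}\le e^{-\chi}$. When $\lambda<2\chi$, it follows from (6), since $\xi\le e^{-s/\lambda}$. Hence $\rho_U\ge n$. $\blacksquare$

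To justify Remark 4, note that the gap of a fixed policy is convex in the profile. In constructions 2 and 3, the offline policy for a slot is also $\epsilon$-good for the next profile. The same holds in construction 4 once the uniform profile is inserted at the start of each block of $n$ slots. Arbitrarily fine linear interpolations can thus be inserted at no offline cost, and the lower bounds on the online cost are unchanged.

## Appendix C: Proof of Theorem 3

Let $\Gamma\triangleq\ln(1+1/a)=\max|\psi'|>1$. In the tight case, $1/a=4/\epsilon<4(200\kappa)^4$. In the loose case, $1/a=14400\max\{\kappa^2,1\}$. In both,

$$\Gamma\le C\ln(2+\kappa).$$

By (1), an admissible state satisfies

$$D(y)\le\frac{3\epsilon}2,\qquad\nu\,|m(y)-L|\le\frac{3\epsilon}{2h}\le\theta,\qquad m(y)\le L\Big(1+\frac{3\epsilon}{2h^2}\Big)\le3L.\tag{9}$$

### A. Movement of the Virtual State

Let $\sigma(y)\triangleq\min\{y,1-y,a\}$ and $\omega(y)\triangleq|m(y)-L|$. For a policy $u$, define

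$$\Phi(u,y)\triangleq64B(z_u\|y)+2\int\sigma(y)+\omega(y).$$

Since $|\psi'|\le\Gamma$, and $z_u$ is $\{0,1\}$-valued with mass $L$,

$$0\le\Phi(u,y)\le131\,\Gamma\|y-z_u\|,\qquad|\Phi(u,y)-\Phi(u',y)|\le128\,\Gamma\|u-u'\|.\tag{10}$$

Write $y=y_{t-1}$ and $y'=y_t$. We show that, for every $u$ that is $\epsilon$-good in slot $t$,

$$\|y'-y\|\le\Phi(u,y)-\Phi(u,y').\tag{11}$$

*1) Optimality conditions.* The state $y'$ exists, since it minimizes a continuous strongly convex functional on a nonempty closed convex subset of $L^2(\Omega)$. The two constraints (1) are affine, and $z^*$ satisfies them strictly. They therefore have Lagrange multipliers $\gamma_1,\gamma_2\ge0$.

If $\gamma\triangleq\gamma_1+\gamma_2=0$, then $y'=y$ and (11) is trivial. Otherwise, put $\mu\triangleq(\gamma_1h\nu-\gamma_2q)/\gamma\in[-q,h\nu]$. Complementary slackness gives

$$D(y')+\mu(L-m(y'))=\tfrac32\epsilon,\tag{12}$$

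so $\mu(L-m(y'))\ge0$ by (9).

Let $d\triangleq v-\nu+\mu$ and $r\triangleq\psi'(y')-\psi'(y)$, and let $b$ be the integrand of $B(y'\|y)$. Almost everywhere, $y'$ minimizes $b-\gamma dy'$ over $[0,1]$. Hence $r$ lies between $0$ and $\gamma d$, and $r(z_u-y')\ge\gamma d(z_u-y')$. By (12), $\int d(z_u-y')=\frac32\epsilon-D(z_u)\ge\epsilon/2$. With $Q\triangleq\gamma\epsilon+\int b$, we obtain

$$B(z_u\|y)-B(z_u\|y')=\int b+\int r(z_u-y')\ \ge\ Q/2.\tag{13}$$

*2) Bounding the movement.* Suppose first that $\mu\ge0$ and $m(y')\le L$. Where $y'<y$, we have $d<0$, and so $z^*=0$ and $|r|\le\gamma|v-\nu|$.

If also $y>a$, then $\psi''\ge1/(2y)$ on $[y',y]$. This gives $y-y'\le2y|r|$ and $b\ge(y-y')^2/(4y)$. Using the first bound when $y'\ge y/2$ and the second otherwise,

$$y-y'\le4y'|r|+8b.$$

These layers contribute at most $4\gamma D(y')+8\int b\le8Q$ to $\int(y-y')_+$. If instead $y\le a$, then $y-y'=\sigma(y)-\sigma(y')$.

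Now $\|y'-y\|=2\int(y-y')_++m(y')-m(y)$, and $m(y')-m(y)\le\omega(y)-\omega(y')$. Therefore

$$\|y'-y\|\le16Q+2\int(\sigma(y)-\sigma(y'))_++\omega(y)-\omega(y').\tag{14}$$

The only other case is $\mu\le0$ and $m(y')\ge L$. There the same argument, applied to $1-y$ and $1-y'$, bounds $\int(y'-y)_+$ and again yields (14).

*3) Bounding the growth of $\sigma$.* We claim that

$$\int(\sigma(y')-\sigma(y))_+\le8Q.\tag{15}$$

The value of $\sigma$ grows only if $y$ rises from below $a$ or falls from above $1-a$. Since $\psi''\ge1/(2a)$ on $[0,a]\cup[1-a,1]$, the growth is at most $2a\gamma|d|$. It is also at most $a$. Let $Z\triangleq\{|v-\nu|\le|\mu|\}$.

Outside $Z$, $d$ has the sign of $v-\nu$ and $|d|\le2|v-\nu|$. The state moves toward $z^*$, so growth requires $|y-z^*|>3/4$. If $|y'-z^*|\ge1/2$, the growth is at most $2\gamma|v-\nu||y'-z^*|$. Otherwise $|y'-y|\ge1/4$, and $\psi''\ge2$ gives $b\ge1/16\ge a/4$. The total growth outside $Z$ is thus at most $3\gamma\epsilon+4\int b\le4Q$.

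On $Z$, we have $d\mu\ge0$ and $|d|\le2|\mu|$. Let $Z'\subseteq Z$ be the set where $\sigma$ grows. Then $\int_{Z'}|d|\le8h^2$. This is trivial if $\mu=0$, and otherwise one of the following applies.

- If $h\le1/2$ and $|\mu|\le h\nu$, then (3) bounds the integral by $6h^2$.
- If $h=1$ and $\mu>0$, then $0\le d\le v$ on $Z$, and the integral is at most 1.
- In all remaining cases $-h^2/L\le\mu<0$, where $\nu\le1/L$ is used for $h=1$. Then $Z'\subseteq\{y>3/4\}$, which has measure at most $4L$ because $m(y)\le3L$. The integral is at most $8h^2$.

The growth on $Z$ is therefore at most $16ah^2\gamma=4\gamma\epsilon$, which proves (15).

Together, (14) and (15) give

$$\|y'-y\|\le32Q+2\int(\sigma(y)-\sigma(y'))+\omega(y)-\omega(y'),$$

and (13) yields (11).

### B. The Policy $\mathcal N(y)$ Is $\frac34\theta$-Good

Let $y$ be admissible. Since $v(i,\cdot)$ is non-increasing, $\int vz_{\bar y}\ge\int vy$. Hence

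$$D(z_{\bar y})\le D(y),\qquad\mathcal T(\bar y)-\mathcal T(x^*)\le D(y)+\nu(L-m(y))\le\frac{3\epsilon}{2h}.\tag{16}$$

Giving the remainder to file 1 cannot increase the loss, so we ignore that step.

*Tight case.* If $m(y)\le L$, then (16) bounds the gap by $\frac32\epsilon\le\frac34\theta$. Otherwise, by convexity, scaling $\bar y$ by $L/m(y)$ adds at most $(m(y)-L)/L$ to the loss. As $q=1/L$, the gap is at most $D(y)+q(m(y)-L)\le\frac32\epsilon$.

*Loose case.* Put $\tilde x_i=\min\{\bar y_i,\Lambda\}$ and $x_i=S_\tau(\bar y_i)$. By (6), the truncation adds at most $\bar f(\Lambda)\le2\epsilon$ to the loss. It remains to bound the value of the layers $x_i\le s<\tilde x_i$ removed when $\tau>0$. In that case $\sum_ix_i=L$.

If $x_i>0$, then by (4) the average of $k$ on $[x_i,\tilde x_i]$ is at most twice its average on $[0,x_i]$. Thus

$$\tilde x_i-x_i\ge\frac{\tau x_i}{2\ell(x_i)}\ge\frac{\tau x_i}{4\ln(1/\epsilon)}.$$

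Summing, and using $m(y)-L\le L/16$ from (9), gives $e^\tau\le\epsilon^{-1/4}$. Let $v_i\triangleq v(i,\tilde x_i)$. The removed layers are of three kinds.

*(i) Layers of files with $v_i>2\nu$.* By (4), $\phi\le2|\phi'|/k(\tilde x_i)$ on $[x_i,\tilde x_i]$, so the value removed from file $i$ is at most $2e^\tau v_i/k(\tilde x_i)$. By (5), this is at most $16e^\tau\int_{\tilde x_i}^L(v-\nu)_+\,ds$. These integrals sum to at most $D(z_{\bar y})+\bar f(\Lambda)\le4\epsilon$. The total is at most $64e^\tau\epsilon$.

*(ii) Other layers with $s\ge S_1(\bar y_i)$.* These have $v\le2e\nu$ and measure at most $m(y)-L$. By (9), their value is at most $3e\epsilon/h$.

*(iii) Other layers with $s<S_1(\bar y_i)$.* These occur only if $\tau>1$. They have $v\le2e^\tau\nu$ and measure at most

$$\sum_iS_1(\bar y_i)-L\le\sum_i(S_1(\bar y_i)-x_i^*)_+.$$

For each positive term, let $s_i=\ell^{-1}(\ell(x_i^*)+1)<\tilde x_i$. By (4), every $S_\tau$ is 2-Lipschitz, so the term is at most $2(\tilde x_i-s_i)$. On $[s_i,\tilde x_i)$ we have $z_{\bar y}=1$, $z^*=0$ and $v\le\nu/e$. Hence $\nu\sum_i(\tilde x_i-s_i)\le2D(z_{\bar y})\le3\epsilon$. The value of these layers is at most $12e^\tau\epsilon$.

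Adding all contributions to (16), the gap is at most $10\epsilon/h+78\epsilon^{3/4}\le\theta/6+0.39\,\theta<\frac34\theta$. In both cases, the algorithm is therefore $\theta$-good in every slot.

### C. The Fetching Cost

We first show that

$$\|\mathcal N(y)-\mathcal N(y')\|\le8\|y-y'\|.\tag{17}$$

Let the two states have parameters $\tau\le\tau'$. Applying $S_\tau$ coordinatewise, we have $\|S_\tau\bar y-S_\tau\bar y'\|\le2\|y-y'\|$. If $\tau'>\tau$, then $\|S_{\tau'}\bar y'\|=L\ge\|S_\tau\bar y\|$, and monotonicity in $\tau$ gives

$$\|S_\tau\bar y'-S_{\tau'}\bar y'\|=\|S_\tau\bar y'\|-L\le2\|y-y'\|.$$

Assigning the remainder at most doubles distances, which proves (17).

Let $u_t$ be an offline sequence attaining $F^*$. Since $\Phi(u_0,y_0)=0$, summing (11) and using (10) gives

$$\sum_t\|y_t-y_{t-1}\|\le128\,\Gamma\sum_t\|u_t-u_{t-1}\|.$$

The first update costs at most $M$, and the installed policies form a subsequence of $(\mathcal N(y_t))$. By (17) and the triangle inequality, $F\le1024\,\Gamma F^*+M$.

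### D. The Number of Updates

*1) Each update moves far.* Suppose $x$ is replaced by $x'$ in a slot of level $\nu$. We claim that

$$\|x-x'\|\ge c\,\theta/\max\{\theta,\nu\}.\tag{18}$$

We may assume $\|x-x'\|\le1$. The loss falls by more than $\theta/4$, and all layers above $L/2$ together have value at most $2^{-M}\le\theta/8$. The layers with $x_i\le s<s_i\triangleq\min\{x_i',L/2\}$ therefore have value above $\theta/8$.

By (4), each of them has $v(i,s)\le e^3v(i,s_i)$. Also $\int_{s_i}^L(v-\nu)_+\,ds\le\theta$, since this integral is bounded either by the gap of $x'$ or by $2^{-M}$. Then (4) and (5) give $v(i,s_i)\le\max\{2\nu,24\theta\}$. These layers have measure at most $\|x-x'\|$, and (18) follows.

*2) The state is close to the offline policy.* Fix an interval $I$ of slots throughout which one policy $u$ is $\epsilon$-good. Let $\nu^\circ$ be the largest level in $I$, attained by a profile $p^\circ$ with values $v^\circ$. Consider a slot of $I$ with level $\nu>\theta$ and state $y$, and put $\eta=\sqrt{\epsilon\nu^\circ/\nu}<1$. We bound $\int z_u(1-y)$ in three parts.

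- Layers with $|v-\nu|>\eta\nu$ contribute at most $(D(y)+D(z_u))/(\eta\nu)\le3\epsilon/(\eta\nu)$.
- Layers with $z_u=1$ and $v^\circ<\nu^\circ/2$ have measure at most $2\epsilon/\nu^\circ$, because $u$ is $\epsilon$-good for $p^\circ$.
- On the remaining layers of file $i$, the function $1/\phi$ is at most $2p_i^\circ/\nu^\circ$ and varies by a factor of at most $(1+\eta)/(1-\eta)$. By (2), they have measure at most $4\eta p_i^\circ/\nu^\circ$.

The sum is at most $9\sqrt{\epsilon/(\nu\nu^\circ)}$. Since $\|y-z_u\|=2\int z_u(1-y)+m(y)-L$, (9) gives

$$\|y-z_u\|\le\frac\theta\nu\Big(1+18\,\kappa\sqrt{\nu/\nu^\circ}\Big).\tag{19}$$

*3) Counting.* Let $t_0\in I$ be a slot with an update. By (10), (11) and (17), all later updates in $I$ together move the policy by at most $C\Gamma\|y_{t_0}-z_u\|$.

Taking $t_0$ to be the first update in $I$, and using $\|y_{t_0}-z_u\|\le4L$ with (18), there are at most $C\Gamma L$ updates with $\nu\le\theta$.

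Group the other updates into classes $2^{j-1}\theta<\nu\le2^j\theta$, $j\ge1$. Taking $t_0$ to be the first update of class $j$, (18) and (19) bound the size of that class by $C\Gamma(1+\kappa\sqrt{2^j\theta/\nu^\circ})$. A nonempty class has $2^{j-1}\theta<\nu^\circ\le1$. Hence there are at most $1+\log_2(1/\theta)\le L$ nonempty classes, and the square roots have a bounded geometric sum.

Thus $I$ contains at most $C\Gamma(L+\kappa)$ updates. The horizon splits into at most $U^*+1$ such intervals, which completes the proof. $\blacksquare$
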